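# A Short Proof of NP-Hardness for the Integrated Clustering and Machine Setup Model for PCB Manufacturing

Claude

*Autonomous unpublished manuscript*

## Abstract

A pick-and-place machine can process printed circuit board jobs faster if it is set up more often, but every setup takes time. The Integrated Clustering and Machine Setup (ICMS) model asks for the grouping of jobs with the least total time. Magazine, Polak and Sharma showed, by way of facility location, that the model is NP-hard and its decision version NP-complete. We derive both statements directly from Vertex Cover with one counting identity. The proof uses only unit setup time, unit batches, two components per board, and pick times of 1 and 2. A separate short argument, which allows more components per board, gives the same conclusions when pick times are the distances along an evenly spaced feederbank.

**Keywords:** Printed circuit board assembly, product clustering, computational complexity, vertex cover, graph coloring.

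## 1. Introduction

A Printed Circuit Board (PCB) assembler must decide which jobs will share a machine setup, and where each type of component will be stored in that setup. The two decisions interact, since an arrangement that suits one board may be slow for another. This note concerns the complexity of making them together.

Cohn, Magazine and Polak combined the two decisions in the ICMS model and solved it by branch-and-price.[1] Williams and Magazine compared four families of heuristics for batching the jobs.[2] Kleinberg, Papadimitriou and Raghavan studied the broader class of segmentation problems, in which cost vectors are divided into groups and each group shares one solution.[3]

Magazine, Polak and Sharma proved that ICMS is NP-hard, and theirs is the only earlier proof known to us.[4] It has three stages. It takes the NP-completeness of the Uncapacitated Facility Location Problem (UFLP) from the literature. It then states, without proof, that equal fixed costs leave the complexity unchanged. Finally, it translates between machine setups and the solutions of an integer program for UFLP.

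Our proof replaces these stages by a single count, equation (2) below, in which every setup and every slow job pays for one vertex of a cover. It borrows two ideas. Singling out one sleeve is the device of Magazine et al.[4] Treating edges as demands to be served by vertices is the standard route to the hardness of UFLP, as presented by Cornuéjols, Nemhauser and Wolsey.[5] Once these ideas are applied to the boards themselves, no location problem or integer program is needed. The only outside result in the proof is Karp's theorem that Vertex Cover is NP-complete.[6]

The pick times in this reduction, like those in the earlier one, do not come from an evenly spaced row of sleeves. We therefore treat that machine separately, by graph coloring. The closest construction we know is that of Bai, Fomin, Golovach, More and Wietheger, who encoded a graph by swapping adjacent pairs of symbols in a fixed order. They did so to reduce Vertex Cover to clustering under the Ulam metric.[7]

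Section 2 describes the model. Section 3 contains the whole proof of the main theorem. Section 4, which that proof does not use, treats the evenly spaced feederbank, and Section 5 concludes.

## 2. PCB Assembly

### 2.1 Component Insertion

The machine stores components in a row of sleeves called the feederbank, one type to a sleeve. Its head fetches components one at a time, returning to a home position to insert each. The time needed for a component therefore depends on its sleeve.

### 2.2 Definitions and Assumptions

We follow the notation of Magazine et al.[4] An instance has a set $K$ of jobs, a set $M$ of component types and a set $N$ of sleeves. As in that paper, dummies are added if necessary so that $|M|=|N|$. Job $k$ is a batch of $b^k\ge 1$ boards, each requiring $r_i^k$ components of type $i$. One pick from sleeve $j$, including insertion, takes time $d_j$. All data are nonnegative integers.

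A *setup* is a bijection $\pi:M\to N$, and installing it takes time $\sigma$. Under $\pi$, job $k$ has *processing time*

$$p_k(\pi)=\sum_{i\in M}c^k_{i,\pi(i)},\qquad\text{where } c^k_{ij}=b^k d_j r_i^k .$$

A *cluster* is a nonempty set $S$ of jobs that share a setup. Its least processing time is $f(S)=\min_\pi\sum_{k\in S}p_k(\pi)$.

## 3. Computational Complexity of ICMS

### 3.1 The Two Formulations

**ICMS** asks for a partition of $K$ into clusters that minimizes the sum of $\sigma+f(S)$ over its clusters $S$.

The combinatorial formulation **ICMS-CO** asks instead for an *assignment* $F$ of a setup $F(k)$ to each job $k$. Writing $|F|$ for the number of distinct setups used, it minimizes

$$T(F)=\sigma|F|+\sum_{k\in K}p_k(F(k)). \tag{1}$$

Its decision version asks, given a positive integer $B$, whether some $F$ has $T(F)\le B$.

The two formulations have the same optimal value. A partition yields an assignment when each cluster is given its best setup, and an assignment yields a partition when jobs with equal setups are grouped. Neither step raises the cost.

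### 3.2 Reduction from Vertex Cover

A *vertex cover* of a simple graph $G=(V,E)$ is a set of vertices containing an end of every edge. Given $G$ and a positive integer $q$, it is NP-complete to decide whether $G$ has a vertex cover of size at most $q$.[6]

**Proposition 1.** *The decision version of ICMS-CO is NP-complete. This holds even if $\sigma=1$, all batches have size 1, every board has exactly two components, and every $d_j$ is 1 or 2.*

**Proof.** The problem is in NP, even for arbitrary costs $c^k_{ij}$, since an assignment is a list of $|K|$ bijections from which (1) can be computed in polynomial time.

Given $G$ and $q$, let the component types be the vertices and let the jobs be the edges. Job $uv$ is a single board with one component of type $u$ and one of type $v$. There are $|V|$ sleeves. Sleeve 1 has pick time 1, and all the others have pick time 2. Set $\sigma=1$ and $B=3|E|+q$. This instance is built in polynomial time.

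A job takes time 3 if its setup has one of its ends in sleeve 1. Otherwise it takes time 4, and we call it *slow*. If $F$ has $s(F)$ slow jobs, then

$$T(F)=3|E|+|F|+s(F). \tag{2}$$

Suppose $C$ is a vertex cover with $|C|\le q$. For each $v\in C$ fix one setup with $v$ in sleeve 1, and give each edge the setup of one of its ends in $C$. At most $q$ setups are used and no job is slow, so $T(F)\le B$.

Conversely, suppose $T(F)\le B$. Take the vertex in sleeve 1 of each setup used, together with one end of each slow job. These vertices cover every edge, and by (2) they number at most $|F|+s(F)\le q$. ■

The instances above have costs of the form $b^kd_jr_i^k$, so they are also instances of ICMS, with the same optimal value. None of their times, batch sizes or requirements exceeds 2. This gives the following.

**Corollary.** *ICMS is NP-hard, and is so in the strong sense.*

## 4. The Evenly Spaced Feederbank

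Now let $2m+1$ sleeves stand at unit spacing, with the home position at the middle one, and let pick time equal distance. Numbering the sleeves from nearest to farthest gives

$$(d_1,d_2,\dots,d_{2m+1})=(0,1,1,2,2,\dots,m,m). \tag{3}$$

Adding a fixed insertion time to every $d_j$ would shift $T(F)$ by a constant independent of $F$, so we omit it.

### 4.1 Special Case: A Single Job

Call a setup *ideal* for job $k$ if it minimizes $p_k$. We use two standard facts.

(a) If the requirements of job $k$ are nonincreasing along sleeves $1,2,\dots,2m+1$, the setup is ideal for $k$. This is the rearrangement inequality: the sum of products of two finite sequences is least when they are oppositely ordered.[8]

(b) If $r_i^k>r_h^k$, a setup ideal for $k$ does not put $i$ strictly farther away than $h$. Exchanging the two would otherwise reduce $p_k$.

### 4.2 Reduction from Graph Coloring

A *$q$-coloring* divides the vertices of a graph into at most $q$ independent sets, that is, sets containing no edge. Given $G$ and $q$, it is NP-complete to decide whether one exists.[6]

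**Proposition 2.** *The decision version of ICMS-CO is NP-complete, and ICMS is NP-hard, even if $\sigma=1$, all batches have size 1, and the pick times have the form (3), with $m$ part of the input.*

**Proof.** Membership in NP was shown above. Let $G$ have edges $e_1,\dots,e_m$. This time the jobs are the vertices. For each edge $e_t$ and each of its two ends $u$, create a component type $(t,u)$, with requirements

$$r^k_{(t,u)}=\begin{cases}m-t+1&\text{if }k=u,\\ m-t&\text{otherwise.}\end{cases}$$

Add one dummy type that no job requires. We claim that a set $S$ of jobs has a common ideal setup exactly when it is independent in $G$.

Suppose $S$ is independent. Put the two types of $e_t$ in sleeves $2t-1$ and $2t$, using sleeve $2t$ for an end outside $S$. Put the dummy last. Each job in $S$ requires $m-t$ or $m-t+1$ components from sleeve $2t-1$, and $m-t$ from sleeve $2t$. Its requirements are thus nonincreasing, and the setup is ideal for it by (a).

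Suppose instead that $S$ contains both ends of $e_t=uv$. Job $u$ requires more than $m-t$ components of exactly $2t-1$ types, namely $(t,u)$ and the types of $e_1,\dots,e_{t-1}$. The first $2t-1$ sleeves are strictly nearer than the rest. By (b), a setup ideal for $u$ fills them with exactly these types, so they hold $(t,u)$ but not $(t,v)$. A setup ideal for $v$ does the opposite. This proves the claim.

Compute $P=\sum_{k\in K} f(\{k\})$ by sorting, as (a) permits, and set $B=P+q$. The whole construction takes polynomial time. Given a $q$-coloring, assign a common ideal setup to each color class. Then $T(F)\le B$.

Conversely, suppose $T(F)\le B$, and call a job *slow* if its setup is not ideal for it. Times are integers, so each of the $s(F)$ slow jobs loses at least one unit, and

$$T(F)\ge P+|F|+s(F).$$

Give each slow job a color of its own, and color every other job by its setup. By the claim, each color class is independent. The number of colors is at most $|F|+s(F)\le q$.

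The statement for ICMS follows from Section 3.1. ■

## 5. Future Directions and Conclusions

ICMS is already NP-hard when each board has two components and one sleeve is quicker than the rest. In the instances of Proposition 1, the least manufacturing time is $3|E|$ plus the size of a smallest vertex cover. On an evenly spaced feederbank, the same count of setups and slow jobs yields the chromatic number instead.

The second construction uses boards whose requirements grow with the graph. We have not determined the complexity of the evenly spaced case with only two components per board.
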